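\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{ELB-Trees\\A Simpler Proof for an Explicit Version of the Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

This note gives a simpler proof of the results in the technical report of Bonnichsen, Karlsson and Probst~\cite{report}: ELB-trees are leaf-oriented search trees, their operations obey an interval semantics, and they are lock-free. The proof is for the protocol as written out in Section~2, and part of the semantics requires that no key is stored twice.

An ELB-tree keeps a set $E_r$ of integer keys in the leaves of a multiway tree with a permanent root $r$. Its operations are:
\begin{itemize}
\item Search($e_1,e_2$), which looks for a key in $[e_1;e_2]$ and reports failure by $0$;
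\item Remove($e_1,e_2$), which also deletes the key it finds;
\item Insert($e$), which stores a new key $e$.
\end{itemize}
A key is written or erased by one compare-and-swap (CAS). To rebalance a node, a thread announces the work in the grandparent's status field, makes the affected nodes read-only, and swaps in a new parent. Other threads may help.

The report describes these mechanisms but leaves the code to a conference paper~\cite{conf}, which was not available to me. Section~2 is therefore written from the report's description, and I make no claim about the conference code line by line. The top-down choice of the node to rebalance and the treatment of the root are my choices. So is the encoding of an announcement as one value that names a child position; the report uses a search key and a stage tag. The report treats the stored keys as a set. Section~4 shows that its semantics can fail if a key is stored twice, so this assumption cannot be dropped. The search tree property and lock-freedom are proved without it.

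Three lemmas take the place of the report's thirteen. The savings have three sources:
\begin{enumerate}
\item Every node is labelled with an interval when it is created. Key order then concerns only a node and its children, and changing ancestors never have to be followed. The synchronization lemma does not mention key order at all.
\item One pair of inclusions, valid even in a leaf that has left the tree, gives all guarantees on the results of Search and Remove.
\item Rebalancing can pass imbalance only to a node with a wider interval. One decreasing integer thus replaces the task of finding, for each rebalancing, an operation that benefits from it.
\end{enumerate}

No outside result is used, but several ideas are borrowed. Attaching sets of keys to nodes goes back to Shasha and Goodman~\cite{sg}. Lemma~\ref{once} is the flagging argument of Ellen et al.~\cite{efrb}. Lemma~\ref{scan} begins with hindsight reasoning~\cite{hind,trav}, in the form of property C3 of Brown, Ellen and Ruppert~\cite{ber}. Their template, developed further in~\cite{brown}, is the closest general method; it rests on the separately verified primitives LLX and SCX. Top-down rebalancing is from Guibas and Sedgewick~\cite{gs}, and proving termination by moving imbalance upwards is standard for relaxed B-trees~\cite{lf}.

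Section~2 fixes the protocol. Sections~3, 4 and~5 prove the search tree property, the semantics and lock-freedom, each by one lemma and one theorem. Section~6 collects the results.

\section{Definitions}

We define the machine model and the nodes first, then the operations, and last the rebalancing.

Finitely many threads take interleaved atomic steps, accessing shared memory by reads and CAS. Any thread may be delayed or stop. As in~\cite{report}, CAS on pointers and status fields is ABA safe. We model this by letting every \emph{new} node or status value differ from all earlier ones. Memory reclamation is not modelled.

\paragraph{Nodes.}
Keys lie in the integer interval $K=(0;2^{63})$. Fix thresholds with $S\ge1$ and $D\ge 2S+2$. These are the conditions under which the sizes promised in \cite[Lemma~12]{report} lie strictly between $S$ and $D$, with halves rounded down. Leaves and internal nodes may use different thresholds; for internal nodes $D=k$.
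\begin{description}
\item[A leaf] has $D$ unordered slots. Each holds a key or $0$, and a read-only bit. The \emph{size} of the leaf is its number of non-zero slots.
\item[An internal node] has a fixed positive number of child cells, its \emph{size}, with immutable separator keys between them. Its status field holds an \emph{idle} value, a \emph{job}, or the constant \textsc{frozen}.
\item[The range] $R_n\subseteq K$ is an interval given to node $n$ at its creation and never altered.
\end{description}
A node is \emph{frozen} if its status is \textsc{frozen} or, for a leaf, if all its read-only bits are set. It is \emph{marked} if it is frozen or has some read-only bit set. It is \emph{full} if its size is $D$, \emph{sparse} if its size is at most $S$ and its range is not $K$, and \emph{unbalanced} in either case. Whether an internal node is balanced never changes.

A leaf is \emph{ordered} if its keys lie in its range. An internal node is \emph{ordered} if its separators cut its range into non-empty intervals that are, from left to right, the ranges of its children. A separator belongs to the interval on its left.

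A node is \emph{in the tree} if it is reachable from $r$. We write $E_l(t)$ for the set of keys in leaf $l$ at time $t$, and $E_r(t)$ for the union of these sets over the leaves in the tree. At the start the tree is a path consisting of $r$, an internal node and an empty leaf, all with range $K$. Nodes start unmarked, and internal nodes start idle.

\paragraph{Operations.}
A \emph{walk to $x$} starts at $r$. At an internal node it reads the status, and then follows the cell that the separators assign to $x$. At a leaf it reads every slot once; we call this a \emph{scan}.

An operation keeps a cursor $x$, initially $e$ for Insert and $e_1$ otherwise. Arguments lie in $K$, with $e_1\le e_2$. In each \emph{round} the operation walks to $x$, reaches a leaf $l$, and continues as follows.
\begin{itemize}
\item Insert, if it saw an empty slot, tries to CAS that slot from $0$ to $e$, and returns on success.
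\item If Search or Remove saw no key of $[x;e_2]$, it returns $0$ when $e_2\le\max R_l$, and otherwise advances $x$ to $\max R_l+1$.
\item If it saw such keys, let $e$ be the least. Search returns $e$. Remove tries to CAS its slot from $e$ to $0$, and returns $e$ on success.
\end{itemize}
These CAS steps expect a clear read-only bit. A successful one is an \emph{update}. A round that neither returns nor advances \emph{fails}, and Repair($x$) is called before the next round.

We also allow a round to fail early once it has visited a node that is unbalanced, is marked or holds a job. An operation may also make finitely many extra calls of Repair before returning. These options cover searches that restart or rebalance, as in~\cite{report}.

\paragraph{Rebalancing.}
A job $d=(i,p,n)$ in the status of a node $g$ asks that $n$ be rebalanced by replacing the node $p$ in cell $i$ of $g$.
\begin{description}
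\item[Repair($x$).] Walk to $x$, stopping at the first node $n$ that is seen to hold a job or to be unbalanced. If there is none, return. If $n$ holds a job $d$, call Help($n,d$) and return. Otherwise let $g,p,n$ be the last three nodes of the walk, except that $g=r$ and $p=n$ if $n$ was read from $r$. Let $i$ be the cell from which $p$ was read. If the status read at $g$ was idle, try to \emph{post} a new job $d=(i,p,n)$ by a CAS from that value. On success call Help($g,d$).

\item[Freeze($v$).] For a leaf, treat each slot in turn: while a read finds its bit clear, try to set the bit by CAS. For an internal node, while a read finds a status $s\ne\textsc{frozen}$: call Help($v,s$) if $s$ is a job, and otherwise try to CAS the status from $s$ to \textsc{frozen}.

\item[Help($g,d$),] where $d=(i,p,n)$:
\begin{enumerate}
\item[H1.] Freeze($p$), then Freeze($n$).
\item[H2.] Let $G=\{n\}$. If $n$ is sparse, add its right neighbour in $p$ to $G$ (the left one if $n$ is last), and Freeze that neighbour.
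\item[H3.] Privately build $p'$ from $p$ and $G$, as described below.
\item[H4.] CAS cell $i$ of $g$ from $p$ to $p'$.
\item[H5.] CAS the status of $g$ from $d$ to a new idle value.
\end{enumerate}
\end{description}
A successful H4 is a \emph{replacement}.

Step H3 is the usual B-tree construction. List the entries of $G$ in order: the distinct keys for leaves, and the children otherwise. If there are fewer than $D$, put them in one new node. Otherwise divide them evenly between two new nodes. The new ranges partition the union of the ranges in $G$; with two nodes, the cut follows the last key or child range of the left half.

The new node $p'$ has range $R_p$. Its children are those of $p$, with the new nodes in place of $G$; if $p=n$, they are just the two halves. Separators of new internal nodes are the boundaries between their children's ranges. Finally, if $g=r$ and $p'$ has a single child that is internal, this new child is used instead of $p'$.

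There are at most $D+S$ entries, so halves are always balanced:
\begin{equation}\label{halves}
S<\lfloor D/2\rfloor\le\text{size of a half}\le\lceil (D+S)/2\rceil<D .
\end{equation}

\section{Search tree proof}

Our aim here is to see that each replacement is a sequential B-tree step on the current tree. The first lemma deals with the competition between helpers.

\begin{lemma}\label{once}
Let $d=(i,p,n)$ be posted at $g$.
\begin{enumerate}
\item[(a)] From the posting until the first H4 for $d$, the status of $g$ is $d$ and cell $i$ holds $p$. That H4 succeeds, and every later H4 for $d$ fails.
\item[(b)] If $n\ne p$, then $n$ remains a child of $p$ forever.
\end{enumerate}
Moreover, a frozen node never changes.
\end{lemma}

\begin{proof}
(a) We use induction on time. So far, then, a cell of $g$ has changed only by the first H4 of the job that $g$ held at that moment. The thread posting $d$ read an idle value, read $p$ from cell $i$, and exchanged the same idle value for $d$. Idle values do not recur, so $g$ was idle in between, and the cell held $p$ at the posting. Only an H5 for $d$ can change the status next, and it comes after an H4 for $d$. Hence status and cell are unchanged until the first such H4, which succeeds. Cells are overwritten only by new nodes, so the cell never holds $p$ again.

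(b) We have $p\ne r$. By the definition of Repair, a job posted at a node other than $r$ overwrites a pointer to a balanced internal node. But $n$ is a leaf or an unbalanced internal node.

Finally, no CAS expects \textsc{frozen} or a set read-only bit, and by (a) the cells of a node change only while it holds a job.
\end{proof}

\begin{theorem}\label{tree}
The protocol of Section~2 maintains a leaf-oriented search tree: the reachable nodes form a tree, are ordered and have size at most $D$, and all leaves have the same depth, at least $2$. A replacement preserves $E_r$ and removes exactly the frozen nodes $\{p\}\cup G$, which never return.
\end{theorem}

\begin{proof}
The initial tree qualifies. Assume the theorem up to some step. By Lemma~\ref{once}, a node that has left the tree keeps the contents it last had there. So every node reached from $r$, by however slow a thread, has been in the tree and is ordered. This gives two facts:
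\begin{align}
&\text{a walk to $x$ visits only nodes whose range contains $x$;}\label{route}\\
&\text{a visited node that is not frozen is in the tree.}\label{live}
\end{align}
By \eqref{route}, an update leaves its leaf ordered.

The only other step that changes keys or child pointers is a replacement. At that moment $g$ holds a job, so it is in the tree by \eqref{live}. By Lemma~\ref{once}, so are $p$ and $n$. The neighbour needed in H2 exists: a child of $r$ has range $K$ and is not sparse, and the parent of a sparse only child would itself be sparse, whereas Repair passed $p$ as balanced. The neighbour was read from the frozen node $p$, so it too is in the tree.

All of $\{p\}\cup G$ were frozen before H3, so $p'$ was built from their present contents. By construction it has the range of $p$, and the new nodes are ordered. They take over the keys of $G$ and all subtrees hanging from $\{p\}\cup G$, each once. Depths of leaves change only when $g=r$, and then equally, and the child of $r$ stays internal. Sizes stay at most $D$ by \eqref{halves} and because $p$ is not full unless $p=n$. Exactly $\{p\}\cup G$ leave the tree, and only new nodes enter it.
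\end{proof}

Thus \eqref{route} and \eqref{live} always hold, and the ranges of the leaves in the tree always partition $K$. The proof also shows that every node other than $r$ keeps a fixed height.

\section{Correctness}

We now determine what the operations return. For an operation invoked at $t_1$ and returning at $t_2$, we follow~\cite{report} in writing
\[
O=\bigcap_{t\in[t_1;t_2)}E_r(t),\qquad U=\bigcup_{t\in[t_1;t_2)}E_r(t).
\]
An execution is \emph{duplicate-free} if no key ever occupies two slots of the tree at once. This holds, for instance, if Insert($e$) is called only when $e$ is absent and no other Insert($e$) is running.

\begin{lemma}\label{scan}
When the operation scans a leaf $l$, every key it reads is in $U$. In a duplicate-free execution it reads every key of $O\cap R_l$.
\end{lemma}

\begin{proof}
Call a node \emph{recent} at time $t$ if it was in the tree at some time $t'\in[t_1;t]$. Nodes are frozen before they leave, so for the last such $t'$ the node has the same contents at $t$ as at $t'$. Hence the children of a recent node are recent. Since $r$ is recent and recent nodes stay recent, $l$ is recent at every time $t$ of the scan. Then $E_l(t)=E_l(t')=E_r(t')\cap R_l$ by Theorem~\ref{tree}, and so
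\[
O\cap R_l\ \subseteq\ E_l(t)\ \subseteq\ U .
\]
The right inclusion is the first claim. Without duplicates, the left one says that a key of $O\cap R_l$ occupies exactly one slot of $l$ at each moment of the scan. A step changes at most one slot, so it is the same slot throughout, and the scan reads it.
\end{proof}

\begin{theorem}\label{sem}
In the protocol of Section~2, $E_r$ changes only at updates. A completed Insert($e$) has added $e$ to $E_r$. A non-zero result of Search($e_1,e_2$) or Remove($e_1,e_2$) lies in $[e_1;e_2]\cap U$.

In a duplicate-free execution, a Remove returning $e\ne0$ has deleted $e$ from $E_r$, and the result $e$ of either operation satisfies
\[
e=0\ \Rightarrow\ O\cap[e_1;e_2]=\emptyset,\qquad
e\ne0\ \Rightarrow\ O\cap[e_1;e)=\emptyset .
\]
\end{theorem}

\begin{proof}
Replacements preserve $E_r$. An update finds a clear read-only bit, so its leaf is in the tree by \eqref{live}, and it has the stated effect. A non-zero result was read by a scan and lies in $[x;e_2]\subseteq[e_1;e_2]$, so it is in $U$ by Lemma~\ref{scan}.

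For the implications, we show that the cursor satisfies $O\cap[e_1;x)=\emptyset$, as it does at the start. By \eqref{route} and Lemma~\ref{scan}, a scan sees all keys of $O$ in $[x;\max R_l]$. If it sees no key of $[x;e_2]$, then $O$ misses $[e_1;\min(e_2,\max R_l)]$. This justifies both returning $0$ and advancing the cursor. If the least such key it sees is $e$, then $e\le\max R_l$, so $O$ misses $[e_1;e)$.
\end{proof}

Duplicates have to be excluded, for a reason that involves only single-pass scans and single-CAS updates. In the initial tree, let Insert($5$) pause just before its CAS on the first slot. Run Insert($7$), another Insert($5$) and Remove($7,7$), so that the first two slots hold $(0,5)$. Let Remove($5,5$) pause before its CAS, and let Search($5,5$) read the first slot. Now resume the insertion and then the removal, which leaves $(5,0)$. The search continues and returns $0$, although $5$ was in $E_r$ for its whole duration.

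\section{Lock-freedom}

The protocol is lock-free if infinitely many operations return in every infinite execution. We show that without updates the shared memory eventually stops changing, and that no operation can run forever on an unchanging memory. Duplicates are allowed in this section.

\begin{lemma}\label{finite}
An execution with finitely many updates has finitely many successful CAS steps.
\end{lemma}

\begin{proof}
Fix a time after the last update. Only finitely many replacements remove a node that was in the tree at that time. In every other later replacement, the nodes of $G$ have never been updated. So they contain no duplicates, and $n$ is unbalanced, as Repair saw it. We claim that each such replacement decreases the non-negative integer
\[
\Phi=\sum_{v\text{ unbalanced, in the tree}}w(v),\qquad w(v)=2^{63}-|R_v|\ge1 .
\]
The term $w(n)$ disappears, and surviving nodes keep their size and range. Consider the new nodes.
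\begin{itemize}
\item Two halves contribute nothing, by \eqref{halves}.
\item A single node replacing $G$ has fewer than $D$ entries. So $n$ was sparse and has been merged with its neighbour. If the merged node is unbalanced, it is sparse. Then so was the neighbour, whose larger term disappears too.
\item The parent $p'$ has range $R_p\supseteq R_n$. If the inclusion is strict, then $w(p')<w(n)$. Otherwise $n=p$, or $n$ is the only child of the balanced node $p$. In both cases $R_p=R_n=K$ and $n$ is full, so $p'$ has range $K$ and two children, and is balanced.
\end{itemize}
Discarding $p'$ in favour of its only child adds no term. This proves the claim. No other step changes $\Phi$ after the last update, so there are finitely many replacements, and finitely many nodes ever enter the tree.

A job is cleared by H5 at most once, and only after its replacement. At each node, postings outnumber clearings by at most one. Each slot or status is frozen at most once. This accounts for all successful CAS steps.
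\end{proof}

\begin{theorem}\label{lockfree}
Search, Remove and Insert, as defined in Section~2, are lock-free.
\end{theorem}

\begin{proof}
Suppose that only finitely many operations return in an infinite execution. Then only finitely many are invoked, and each makes at most one update. By Lemma~\ref{finite}, no CAS succeeds after some time $T$. Fix a thread that takes infinitely many steps within one operation.

\emph{Its calls return.} Walks are finite because heights decrease. For Freeze($v$) we use induction on the height of $v$. Every loop iteration ends, since Help($v,\cdot$) calls Freeze only on lower nodes. An iteration that finds its slot or status unfrozen after $T$ would change it, by its own CAS or by H5, which is impossible. So Freeze returns, and therefore Help and Repair return as well.

\emph{Every marked node $v$ in the tree has a proper ancestor holding a job.} The node was marked as a member of $\{p\}\cup G$ for a job $d$ posted at some $g$. All helpers of $d$ obtain the same $G$, since they determine it from frozen nodes. The replacement for $d$ would have removed $v$ for good, so it has not happened. By Lemma~\ref{once}, $g$ still holds $d$ and has child $p$, and by \eqref{live} it is in the tree. It is the required ancestor.

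The cursor can advance only finitely often, so the thread begins a round after $T$ that fails. This round and the ensuing Repair follow the same path in a tree that no longer changes. Some node on the path is unbalanced, is marked or holds a job. Otherwise the round could not fail early, its leaf would have an empty slot, and any CAS it tried would succeed. A marked node has a job above it, so in every case Repair stops at a node $n$.

If $n$ holds a job, the thread clears it in H5. If not, no node from $r$ to $n$ holds a job. The node $g$ chosen by Repair is then not frozen either, so it is idle and the posting succeeds. Both cases contradict the choice of $T$.
\end{proof}

\section{Conclusion}

In the model of Section~2, the ELB-tree protocol given there maintains a leaf-oriented search tree (Theorem~\ref{tree}) and is lock-free (Theorem~\ref{lockfree}). In duplicate-free executions, Insert adds its key, Remove deletes the key it returns, and the result $e$ of Search or Remove satisfies
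\[
\begin{cases}
O\cap[e_1;e_2]=\emptyset & \text{if } e=0,\\[2pt]
e\in U\ \text{ and }\ e_1\le e\le\min\bigl((O\cap[e_1;e_2])\cup\{e_2\}\bigr) & \text{if } e\ne0
\end{cases}
\]
(Theorem~\ref{sem}). For this protocol, these statements give the conclusions of Theorems~1--8 of~\cite{report}.

\end{document}
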